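# THE OPTIMAL RUN ORDER IN NONPARAMETRIC REGRESSION WITH CORRELATED ERRORS

Claude

*Autonomous unpublished manuscript*

*Key Words:* design of experiments; Pinsker constant; stationary process; randomization; bandwidth selection.

## ABSTRACT

We study the estimation of a periodic regression function of Sobolev smoothness $\beta>1/2$, up to its mean level, and of its derivatives. The errors form a stationary time series, and the experimenter chooses the design points and the order in which they are observed. For every spectral measure of the errors, we find the limit of the normalized minimax risk over all sequential designs and estimators, Gaussian errors being least favourable. It is Pinsker's bound with the error variance replaced by a constant $c_*$. This constant is given by a variational formula and lies between the essential infimum of the spectral density and $2\pi^2/9$ times that infimum. For continuous positive spectral densities we determine exactly when the increasing order and complete randomization are optimal. Both can be arbitrarily inefficient. For the regression function itself, a single procedure selects the design and the bandwidth from the data. It attains the bound on all these Sobolev balls, for all stationary errors with bounded fourth moments, without mixing or ergodicity.

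## 1. INTRODUCTION

When regression errors are serially correlated, the accuracy of a smoother depends on how the design points are arranged in time. Francisco-Fernández and Vilar-Fernández (2001) analysed the local polynomial estimator for a regular design observed in increasing order. They showed that the error variance is then replaced by the long-run variance $c(\varepsilon)=\sum_k Cov(\varepsilon_0,\varepsilon_k)$, as Hart (1991) had found for kernel estimators, and they built bandwidth selectors on estimates of $c(\varepsilon)$. They also noted the contrast with Masry and Fan (1997), where the design is random and the dependence leaves no trace in the asymptotic variance.

With a random design, prewhitening even turns the correlation into an advantage (Xiao et al. (2003), Linton and Mammen (2008)), and long memory slows only the estimation of the mean level (Efromovich (1999), Yang (2001)). Opsomer, Wang and Yang (2001) review both settings and the difficulty of choosing a bandwidth when the correlation is unknown.

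These results concern two particular orders. They do not tell us how much of the effect of correlation is unavoidable, or how an experiment should be run. To answer these questions we consider the model

$$Y_t=m(x_t)+\varepsilon_t,\qquad 1\le t\le n, \tag{1}$$

where $t$ is time and $\{\varepsilon_t\}$ is a stationary process that does not react to the design. Each point $x_t$ may be chosen after seeing $Y_1,\dots,Y_{t-1}$. This is the situation when a curve is measured with a drifting instrument. It excludes the case in which the covariate is time itself.

Let $g$ be the spectral density of the errors, normalized so that $g(0)=c(\varepsilon)$, and suppose for the moment that it is continuous and positive. Over periodic Sobolev balls, the increasing order has effective error variance $g(0)$, and complete randomization has the harmonic mean of $g$. We show that the best effective variance over all designs is a constant $c_*$ with

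$$\min g\le c_*\le \frac{2\pi^2}{9}\,\min g<2.2\,\min g .$$

Theorem 1 identifies $c_*$ for an arbitrary spectral measure. Theorem 2 says when each classical design attains it. For randomization the answer involves a critical smoothness between 1 and 2. Theorem 3 shows that, for the regression function and errors with bounded fourth moments, the bound is attained without knowing the spectrum or the Sobolev ball.

Run orders for a fixed number of treatments or factors were studied by Williams (1952), Kiefer and Wynn (1984) and Cheng and Steinberg (1991). In Sacks and Ylvisaker (1966) and Dette, Konstantinou and Schorning (2018), the correlation is attached to the position $x$, so there is no order to choose. The sharp minimax theory for independent errors is due to Pinsker (1980) and Nussbaum (1985); see Efromovich (2008) for sequential designs. The idea of moving a signal to a quiet part of the noise spectrum is classical in measurement and system identification (Dicke (1946), Mehra (1974)). Here one sequence $\{x_t\}$ has to serve a growing number of Fourier coefficients at once. We know of no earlier determination of the minimax constant over run orders.

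Section 2 introduces the designs and the estimator and gives the minimax risk. Section 3 presents the data-driven procedure, Section 4 contains examples, and the proofs are in Section 5.

## 2. THE DESIGNS, THE ESTIMATOR AND THE MINIMAX RISK

We identify $[0,1)$ with the circle and write $e_j(x)=e^{2\pi ijx}$ and $m=\sum_j\theta_je_j$. The uniform probability on $(-\pi,\pi]$ is denoted by $d\bar\lambda$. We use two assumptions.

**A.1.** For some $\beta>1/2$ and $L>0$, the real function $m$ belongs to

$$\mathcal W(\beta,L)=\Big\{m:\ \sum_j|2\pi j|^{2\beta}|\theta_j|^2\le L^2\Big\}.$$

**A.2.** The errors have mean zero and $E\,\varepsilon_s\varepsilon_t=\int e^{i(s-t)\lambda}F(d\lambda)$. We write $F=g\,d\bar\lambda+F_s$, with $F_s$ singular, and $\underline g=\operatorname{ess\,inf}g$.

In a *design*, each $x_t$ is a measurable function of $Y_1,\dots,Y_{t-1}$ and of auxiliary random numbers independent of the errors. For an integer $0\le r<\beta$, the risk is

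$$MISE_r=E\sum_{j\ne0}|2\pi j|^{2r}\,|\hat\theta_j-\theta_j|^2 . \tag{2}$$

For $r\ge1$ this is the mean integrated squared error for $m^{(r)}$. For $r=0$ the level $\theta_0$ is left out, because under A2 alone it need not be estimable. We denote by $R_n(F)$ the infimum, over all designs and estimators, of the supremum of (2) over $m\in\mathcal W(\beta,L)$ and over all error laws with spectral measure $F$.

### 2.1. The designs and the estimator.

A *pattern* $\zeta$ consists of a length $\ell$, a partition of $\{1,\dots,\ell\}$ into *clusters* $G$, and real offsets $z_1,\dots,z_\ell$. To run it with bandwidth $h$, we draw an independent uniform centre $U_G$ for each cluster and observe at

$$x_t=U_G+hz_t \pmod 1,\qquad t\in G .$$

The periodogram and the information of the pattern are

$$p_\zeta(u,\lambda)=\frac1\ell\sum_G\Big|\sum_{t\in G}e^{i(uz_t+\lambda t)}\Big|^2,\qquad I_\zeta(u)=\int\frac{p_\zeta(u,\lambda)}{g(\lambda)}\,d\bar\lambda\in(0,\infty]. \tag{3}$$

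Note that $0\le p_\zeta\le\ell$, that $\int p_\zeta\,d\bar\lambda=1$, and that $I_\zeta$ is even. With $u_j=2\pi jh$, the function $p_\zeta(u_j,\cdot)$ describes how the design spreads the coefficient $\theta_j$ over the frequencies of the noise.

A *rule* $\omega=(\zeta,q)$ is a pattern together with a filter $q(\lambda)=\sum_{|k|\le D}q_ke^{ik\lambda}$, where $q_k=q_{-k}$ is real. We require the gain $J$ below to be positive on $[-1,1]$, and we set

$$J(u)=\int q\,p_\zeta\,d\bar\lambda,\qquad V_\omega(u)=\frac{\int q^2p_\zeta\,dF}{J(u)^2},\qquad M_\omega=\frac{\sum_k|q_k|}{\min_{|u|\le1}J(u)} .$$

Let $\Lambda=\lceil\log n\rceil$ and $n_0=\lfloor n/\Lambda\rfloor$. The experiment starts with a *pilot* of three samples of $n_0$ independent uniform points. The first gives the mean response $\bar Y$. The other two give, for $j\ne0$,

$$\tilde\theta_j^{(l)}=\frac1{n_0}\sum_t(Y_t-\bar Y)\,\overline{e_j(x_t)},\qquad l=1,2 .$$

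Put $\tilde\theta_j=\tilde\theta^{(1)}_j$ for $0<|j|\le n^{1/4}$, and $\tilde\theta_j=0$ otherwise. Let $\tilde m=\sum_j\tilde\theta_je_j$, and define the residuals $\hat\varepsilon_t=Y_t-\bar Y-\tilde m(x_t)$.

The remaining time is cut into *periods* of length $\Lambda$. Suppose $\ell+2D\le\Lambda$. To apply $(\omega,h)$ in a period, we leave out its first $D$ times and run $\lfloor(\Lambda-2D)/\ell\rfloor$ independent copies of $\zeta$ one after another. These times form the *core*, of size $n_c$. All other times in the period receive independent uniform points. For $0<|u_j|\le1$, the period yields the estimator

$$\xi_j=\tilde\theta_j+\frac1{n_cJ(u_j)}\sum_{t\in\text{core}}\overline{e_j(x_t)}\,(q*\hat\varepsilon)_t,\qquad (q*\hat\varepsilon)_t=\sum_sq_{t-s}\hat\varepsilon_s. \tag{4}$$

**PROPOSITION 1.** Under A1 and A2, the following statements hold uniformly in $m\in\mathcal W(\beta,L)$.

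(a) We have $\hat\varepsilon_t=\eta_t+\Delta(x_t)$, where $\eta_t$ and $\Delta$ are determined by $m$, the errors and the pilot. Moreover $\Delta(0)=0$ and $\|\Delta\|_\infty\le Z+Cn^{-(2\beta-1)/8}$, with $EZ^2\le C\Lambda n^{-1/2}$. If $\sup_tE\varepsilon_t^4<\infty$, then $E\eta_t^4\le C$.

(b) Given the errors and the pilot, $\xi_j$ has mean $\theta_j$ and variance at most $(1+\Lambda^{-1})v_j+2\Lambda M_\omega^2\|\Delta\|_\infty^2$. Here, summing over all clusters of the core,

$$v_j=\frac1{n_c^2J(u_j)^2}\sum_G\Big|\sum_{t\in G}e^{-iu_jz_t}(q*\eta)_t\Big|^2 . \tag{5}$$

(c) For a fixed rule, $\Lambda\,Ev_j\le V_\omega(u_j)+o(1)$, uniformly in $j$, in the period, and in the error laws with spectral measure $F$.

### 2.2. The Mean Integrated Squared Error.

Let $H(u)=(1-|u|^{\beta-r})_+$ and $\kappa=\frac1{2\pi}\int|u|^{2r}H^2du$. Let $\nu$ be the probability measure with density $|u|^{2r}H(u)^2/(2\pi\kappa)$. With $\gamma=2(\beta-r)/(2\beta+1)$, define Pinsker's constant $\mathcal P$ by

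$$\inf_{h>0}\Big\{L^2h^{2(\beta-r)}+\frac{\kappa c}{nh^{2r+1}}\Big\}=\mathcal P\,\Big(\frac cn\Big)^{\gamma}. \tag{6}$$

This is the asymptotic minimax risk for independent Gaussian errors of variance $c$. The constant that takes the place of $c$ in our problem is

$$c_*=\inf_\zeta\int\frac{\nu(du)}{I_\zeta(u)} . \tag{7}$$

**PROPOSITION 2.** For every pattern $\zeta$, we have $\inf_q\int V_{(\zeta,q)}\,d\nu\le\int I_\zeta^{-1}d\nu$. The infimum of $\int V_\omega\,d\nu$ over rules with rational offsets and coefficients is at most $c_*$.

For the lower bound, define for any points $x=(x_1,\dots,x_n)$

$$I_x(u_j)=\frac1n\int\Big|\sum_te_j(x_t)e^{i\lambda t}\Big|^2\frac{d\bar\lambda}{g(\lambda)},\qquad \nu_h=\frac h\kappa\sum_{j\ne0}|u_j|^{2r}H(u_j)^2\,\delta_{u_j}.$$

Integrals against $\nu_h$ are Riemann sums for $\nu$. Let $\Psi$ be the set of smooth, even, nonnegative, nonzero functions with compact support in $\{0<|u|<1\}$.

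**PROPOSITION 3.** Let the errors be Gaussian with $\underline g>0$, and let $\psi\in\Psi$ and $c>0$. Suppose that a sequence of designs satisfies, for every fixed $h_0>0$ and $h=h_0n^{-1/(2\beta+1)}$,

$$\liminf_{n\to\infty}\ \inf_m\,E_m\int(2\psi-\psi^2I_x)\,d\nu_h\ge c, \tag{8}$$

where $m$ ranges over the real trigonometric polynomials. Then all estimators satisfy

$$\liminf_{n\to\infty}\ n^\gamma\sup_{\mathcal W(\beta,L)}MISE_r\ge\mathcal Pc^\gamma .$$

**PROPOSITION 4.** If $\underline g>0$ and $0<c<c_*$, there is a $\psi\in\Psi$ such that $\int(2\psi-\psi^2I_x)\,d\nu_h\ge c-o(1)$ as $h\to0$, uniformly in $n$ and $x$.

These propositions lead to the main result.

**THEOREM 1.** Under A1 and A2, for every spectral measure $F$,

$$\lim_{n\to\infty}n^\gamma R_n(F)=\mathcal P\,c_*^{\gamma},\qquad\text{and}\qquad \underline g\le c_*\le\frac{2\pi^2}9\,\underline g . \tag{9}$$

The lower bound on the risk holds already for Gaussian errors. The upper bound is achieved by randomized designs that do not depend on the responses.

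Thus the singular part of $F$ plays no role, and when $F$, $\beta$ and $L$ are known, sequential designs bring no first-order gain. If $\underline g=0$, the theorem says that the risk is $o(n^{-\gamma})$; it does not give the exact order in that case. If the covariances are summable, $\bar Y$ estimates $\theta_0$ with mean squared error $O(\Lambda/n)$. Theorem 1, and Theorem 3 below, then also hold for the usual mean integrated squared error of $m$.

### 2.3. The increasing order and complete randomization.

In this subsection we assume the following.

**A.3.** $F_s=0$, and $g$ is continuous and positive.

Let $w_k=\int e^{ik\lambda}g^{-1}d\bar\lambda$. Then $1/w_0$ is the harmonic mean of $g$, and $-w_k/w_0$ is the partial correlation of $\varepsilon_0$ and $\varepsilon_k$ given all the other errors. The next result serves as a benchmark. Its constants are those suggested by the work cited in Section 1.

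**PROPOSITION 5.** Assume A1–A3.

(a) Let $1\le\mathcal L_n=o(n^{2\beta/(2\beta+1)})$. Over designs with $\sum_t|x_{t+1}-x_t|\le\mathcal L_n$, which include all increasing designs, the minimax risk is $\mathcal P(g(0)/n)^\gamma(1+o(1))$. The equispaced increasing design attains it.

(b) For independent uniform design points, the minimax risk is $\mathcal P(nw_0)^{-\gamma}(1+o(1))$.

We need a theorem of Kuttner (1944); see also Gneiting, Konis and Richards (2001). For $0<b<2$, the function $(1-|u|^b)_+^a$ is positive definite if and only if $a\ge k(b)$. Here $k$ is continuous and strictly increasing, $k(1)=1$, and $k(b)\to\infty$ as $b\to2$. Define $\beta_0\in(1,2)$ by $k(\beta_0)=2$.

**THEOREM 2.** Assume A1–A3.

(a) The increasing order is asymptotically optimal, that is $c_*=g(0)$, if and only if $g(0)=\min g$.

(b) Complete randomization is asymptotically optimal, that is $c_*=1/w_0$, if and only if either the errors are uncorrelated, or

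$$r=0,\qquad \beta\le\beta_0\qquad\text{and}\qquad w_k\le0\ \text{ for all }k\ge1 .$$

In particular, with correlated errors, randomization is never optimal for a derivative, or for smoothness $\beta\ge2$.

## 3. DESIGN AND BANDWIDTH SELECTION

The optimal design depends on the spectrum and on the bandwidth, and both are unknown in practice. We now take $r=0$ and select everything from the data. The squared bias is estimated from the pilot. The variance is learned by exponential weighting from a few randomly placed periods, as in label efficient prediction (Cesa-Bianchi, Lugosi and Stoltz (2005)). No estimate of the spectrum is needed.

Fix an enumeration of the pairs $(\omega,b)$, where $\omega$ is a rule with rational offsets and coefficients and $b>1/2$ is rational. A *candidate* is a triple $\alpha=(\omega,b,h)$ such that:

- $(\omega,b)$ is among the first $\Lambda$ pairs, $\ell+2D\le\Lambda$, and $M_\omega\le\Lambda$;
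- $h$ is an integer power of $1+\Lambda^{-1}$ lying in $[n^{-1/2},\Lambda^{-1}]$.

For large $n$ the list is nonempty and has $O(\Lambda^3)$ elements. Put $H_{\alpha j}=(1-|2\pi jh|^b)_+$, and compute from the pilot

$$\hat A_\alpha=\sum_{j\ne0}(H_{\alpha j}^2-2H_{\alpha j})\operatorname{Re}\big(\tilde\theta^{(1)}_j\overline{\tilde\theta^{(2)}_j}\big)+\frac1{\Lambda nh},\qquad d_\alpha=\min\Big\{1,\ \hat A_\alpha-\min_{\alpha'}\hat A_{\alpha'}\Big\}. \tag{10}$$

For a period $T$, let $W_{T\alpha}=\sum_{j\ne0}H_{\alpha j}^2v_j$, with $v_j$ given by (5) for that period and candidate. Group the periods into $N=\lfloor(n-3n_0)/\Lambda^2\rfloor$ *rounds* of $\Lambda$ periods each, and let $B=N(\Lambda-1)$. Round $k$ proceeds as follows.

1. Draw a candidate $\alpha_k$ with probabilities $P_k(\alpha)$ proportional to $\exp\{-\Lambda^{-1}\sum_{k'<k}l_{k'}(\alpha)\}$, where the losses $l_{k'}$ come from step 3 of the earlier rounds.
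2. Independently, choose one period $T_k$ of the round uniformly at random, and set $x_t=0$ throughout it. Apply $\alpha_k$ in the other periods, which we call *working* periods.
3. In $T_k$ we have $\hat\varepsilon_t=\eta_t$, so we can compute $l_k(\alpha)=d_\alpha+W_{T_k\alpha}/B$ for every candidate.

The final estimator $\hat\theta_j$ is the average of $H_{\alpha j}\xi_j$ over the $B$ working periods, each taken with its own candidate $\alpha$. The procedure depends on nothing but $n$.

**THEOREM 3.** For every $\beta>1/2$, every $L>0$, and every error process satisfying A2 and $\sup_tE\varepsilon_t^4<\infty$, this procedure satisfies

$$\limsup_{n\to\infty}\ n^{2\beta/(2\beta+1)}\sup_{m\in\mathcal W(\beta,L)}MISE_0\le\mathcal P\,c_*^{2\beta/(2\beta+1)} .$$

By Theorem 1, for Gaussian errors no smaller constant is possible, even for an experimenter who knows $\beta$, $L$ and $F$. The errors may have long memory or periodic components, and they need not be ergodic. The result is asymptotic, and we make no claim about moderate sample sizes.

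## 4. EXAMPLES

The risk (6) depends on $c$ and $n$ only through $c/n$. A design with effective variance $c$ therefore needs $c/c_*$ times as many observations as an optimal one. Under A3, formula (3) can be written as

$$I_\zeta(u)=\frac1\ell\sum_G\sum_{s,t\in G}w_{s-t}\,e^{iu(z_s-z_t)} . \tag{11}$$

### 4.1. Autoregressive errors.

Consider AR(1) errors with variance $\sigma^2$ and coefficient $\rho$, as in the simulations of Francisco-Fernández and Vilar-Fernández (2001). Only $w_0$ and $w_{\pm1}$ can be nonzero. Hence $I_\zeta$ depends only on the measure $\mu$ that puts mass $1/\ell$ at $z_{t+1}-z_t$ whenever $t$ and $t+1$ lie in the same cluster. Every finitely supported $\mu$ with rational weights and mass below one arises in this way. Therefore

$$c_*=\inf_\mu\int\frac{\sigma^2(1-\rho^2)}{1+\rho^2-2\rho\int\cos(uz)\,\mu(dz)}\,\nu(du),$$

where $\mu$ ranges over the measures of mass at most one. An optimal design is thus approached by a walk that makes steps $hz$ and occasionally restarts at a uniform point.

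For $\rho\le0$ the increasing order is optimal. For $\rho>0$,

$$\sigma^2\,\frac{1-\rho}{1+\rho}\le c_*\le\sigma^2\,\frac{1-\rho^2}{1+\rho^2},$$

with equality on the right if and only if $r=0$ and $\beta\le\beta_0$. This threshold does not depend on $\rho$. At $\rho=0.9$, the increasing order needs asymptotically at least $(1+\rho^2)/(1-\rho)^2=181$ times as many observations as an optimal design.

### 4.2. Moving average errors.

Let $g(\lambda)=|1+\vartheta e^{i\lambda}|^2$ with $0<\vartheta<1$. The increasing order has effective variance $(1+\vartheta)^2$, and randomization has $1-\vartheta^2$. By (9), $c_*<2.2\,(1-\vartheta)^2$. The efficiencies of both classical designs therefore tend to zero as $\vartheta\to1$.

## 5. PROOFS

Constants $C$, and the order symbols, do not depend on $n$ or on $m\in\mathcal W(\beta,L)$.

### PROOF OF PROPOSITION 1.

(a) Put $m_0=m-\theta_0$. Since $\beta>1/2$, we have $\|m_0\|_\infty\le C$. Let $\bar\varepsilon$ and $\bar m_0$ be the means of $\varepsilon_t$ and $m_0(x_t)$ over the first pilot sample.

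Condition on the errors and on that sample. Then $\tilde\theta^{(1)}$ and $\tilde\theta^{(2)}$ are independent. Each is an average of independent terms whose $j$th coordinate has mean $\theta_j$. For finitely many coefficients $a_j$, $j\ne0$, the orthonormality of the $e_j$ gives the conditional bound

$$E\Big|\sum_ja_j(\tilde\theta^{(l)}_j-\theta_j)\Big|^2\le\frac\Sigma{n_0}\sum_j|a_j|^2,\qquad \Sigma=\frac1{n_0}\sum_{t=n_0+1}^{3n_0}\big(2\|m_0\|_\infty+|\varepsilon_t-\bar\varepsilon|\big)^2 . \tag{12}$$

Here $E\Sigma\le C$, and $E\Sigma^2\le C$ if the fourth moments are bounded. Define

$$\Delta=m_0-\tilde m-(m_0-\tilde m)(0),\qquad \eta_t=\varepsilon_t-\bar\varepsilon-\bar m_0+(m_0-\tilde m)(0),$$

and $Z=2\sum_{0<|j|\le n^{1/4}}|\tilde\theta_j-\theta_j|$. Then $\hat\varepsilon_t=\eta_t+\Delta(x_t)$.

The Cauchy–Schwarz inequality applied to $\sum_{|j|>n^{1/4}}|\theta_j|$ gives $2\|m_0-\tilde m\|_\infty\le Z+Cn^{-(2\beta-1)/8}$. By (12), $EZ^2\le Cn^{1/2}/n_0$. If the fourth moments are bounded, the Marcinkiewicz–Zygmund inequality, applied conditionally, gives $E|\tilde\theta^{(1)}_j-\theta_j|^4\le Cn_0^{-2}$. Hence $EZ^4\le C$ and $E\eta_t^4\le C$.

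(b) For $t\in G$ we have $e_j(x_t)=e_j(U_G)e^{iu_jz_t}$. The variables $e_j(U_G)$ are independent, centred and of modulus one. So the part of (4) coming from $\eta$ has mean zero and variance $v_j$.

The expectation of $\overline{e_j(x_t)}\Delta(x_s)$ equals $(\theta_j-\tilde\theta_j)e^{iu_j(z_s-z_t)}$ if $s$ and $t$ lie in the same cluster, and zero otherwise. Each copy of the pattern has

$$\sum_G\sum_{s,t\in G}q_{t-s}e^{iu(z_s-z_t)}=\ell J(u).$$

So the part coming from $\Delta$ has mean $\theta_j-\tilde\theta_j$. Its modulus is at most $M_\omega\|\Delta\|_\infty$. Now use $|a+b|^2\le(1+\Lambda^{-1})|a|^2+(1+\Lambda)|b|^2$.

(c) Let $\varepsilon_\infty$ be the mean square limit of the sample means of the errors. The process $\varepsilon_t-\varepsilon_\infty$ is stationary, with spectral measure equal to $F$ minus its atom at zero. The difference $\eta_t-(\varepsilon_t-\varepsilon_\infty)$ does not depend on $t$. By the proof of (a), it tends to zero in mean square, uniformly in $m$ and in the laws with spectral measure $F$.

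Since $F$ and $q$ are even, each copy of the pattern contributes at most $\ell\int q^2p_\zeta(u_j,\cdot)\,dF+o(1)$ to the expectation of the sum in (5). There are $n_c/\ell$ copies, and $n_c/\Lambda\to1$. ∎

### PROOF OF PROPOSITION 2.

Fix $\tau>0$. Let $q^\tau$ vanish on a symmetric Lebesgue null set carrying $F_s$, and equal $1/(g+\tau)$ elsewhere. Take real even trigonometric polynomials $q$ converging to $q^\tau$ in $L^2(F+d\bar\lambda)$. Since $p_\zeta\le\ell$, uniformly in $u$,

$$J(u)\to J^\tau(u)=\int\frac{p_\zeta}{g+\tau}\,d\bar\lambda,\qquad \int q^2p_\zeta\,dF\to\int\frac{g\,p_\zeta}{(g+\tau)^2}\,d\bar\lambda\le J^\tau(u).$$

The function $J^\tau$ is continuous and positive. Hence $(\zeta,q)$ is eventually a rule, and $\limsup\int V_{(\zeta,q)}d\nu\le\int d\nu/J^\tau$. As $\tau\downarrow0$, the right side decreases to $\int d\nu/I_\zeta$.

The second claim follows because $J$ and $V_\omega$ are continuous in the offsets and coefficients, uniformly on $[-1,1]$. ∎

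### PROOF OF PROPOSITION 3.

We use a Gaussian prior of Pinsker's type. Put $y=\psi H$ and $S=y/|u|^{\beta-r}$. Let $\theta_j$, $j\ge1$, be independent circular complex Gaussian variables with $E|\theta_j|^2=S(u_j)/n$, and set $\theta_{-j}=\bar\theta_j$ and $\theta_0=0$. The variable $\mathcal E=\sum_j|2\pi j|^{2\beta}|\theta_j|^2$ has mean

$$E\mathcal E=\frac1{nh^{2\beta}}\sum_j|u_j|^{\beta+r}y(u_j)\longrightarrow\frac{1}{2\pi h_0^{2\beta+1}}\int|u|^{\beta+r}y\,du .$$

Fix $0<L_1<L$, and choose $h_0$ so that this limit is $L_1^2$.

Let $\Gamma$ be the covariance matrix of $(\varepsilon_1,\dots,\varepsilon_n)$. Given the auxiliary random numbers, the density of the responses is the $N(0,\Gamma)$ density evaluated at $(Y_t-m(x_t))_t$. This holds for sequential designs too, because $x_t$ depends only on earlier responses.

The posterior is therefore Gaussian. On the coordinates with $S(u_j)>0$, its precision matrix is $\operatorname{diag}(n/S(u_j))+\Phi^*\Gamma^{-1}\Phi$, where $\Phi_{tj}=e_j(x_t)$. (The passage from the real trigonometric basis to the $e_j$ is unitary.)

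For vectors $a$ and $v$, write $a(\lambda)=\sum_ta_te^{i\lambda t}$, and likewise $v(\lambda)$. Then

$$a^*\Gamma^{-1}a=\sup_v\,(2\operatorname{Re}v^*a-v^*\Gamma v)\le\sup_v\int\big(2\operatorname{Re}\overline{v(\lambda)}a(\lambda)-g|v(\lambda)|^2\big)d\bar\lambda\le\int\frac{|a(\lambda)|^2}{g}\,d\bar\lambda .$$

Thus $(\Phi^*\Gamma^{-1}\Phi)_{jj}\le nI_x(u_j)$. A diagonal entry of the inverse of a positive definite matrix is at least the inverse of the corresponding entry. Also $1/s\ge2y-y^2s$ for $s>0$, and $H+|u|^{\beta-r}=1$ on $[-1,1]$. So, with all functions evaluated at $u_j$,

$$n\,Var(\theta_j\mid\text{data})\ge\frac1{S^{-1}+I_x}\ge2y-\frac{y^2}S-y^2I_x=y\,|u_j|^{\beta-r}+H^2(2\psi-\psi^2I_x).$$

Multiply by $|2\pi j|^{2r}/n$, sum over $j$, and take expectations. The Bayes risk is at least

$$h^{2(\beta-r)}E\mathcal E+\frac\kappa{nh^{2r+1}}\,E\int(2\psi-\psi^2I_x)\,d\nu_h\ \ge\ (1+o(1))\Big\{L_1^2h^{2(\beta-r)}+\frac{\kappa c}{nh^{2r+1}}\Big\}. \tag{13}$$

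It remains to restrict the prior to $\mathcal W(\beta,L)$. Projecting an estimator onto this closed convex set, in the norm of (2), does not increase its loss on the set. After projection, the loss is at most $2L^2+2\mathcal E$.

The variable $\mathcal E$ is a sum of $O(1/h)$ independent exponential variables with means $O(h)$, and $E\mathcal E\to L_1^2<L^2$. Hence $E\mathcal E^2\le C$ and, for large $n$, $P(\mathcal E>L^2)\le e^{-1/(Ch)}$. The event $\{\mathcal E>L^2\}$ thus contributes $o(n^{-\gamma})$ to the Bayes risk.

The maximal risk is therefore at least (13) minus $o(n^{-\gamma})$. Apply (6) with $L_1$ in place of $L$, and let $L_1\uparrow L$. ∎

### PROOF OF PROPOSITION 4.

*Step 1.* We first find $\psi\in\Psi$ such that

$$\int(2\psi-\psi^2I_\zeta)\,d\nu\ge c\qquad\text{for every pattern }\zeta. \tag{14}$$

The argument is of the type introduced by Kiefer and Wolfowitz (1960). Concatenating patterns, with their clusters kept distinct, averages their informations in proportion to their lengths. Since $0\le I_\zeta\le1/\underline g$, the closure $\mathcal C$ of $\{I_\zeta\}$ in $L^2(\nu)$ is convex and weakly compact.

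The pattern of length one has constant information $w_0=\int g^{-1}d\bar\lambda\in(0,\infty)$. Take $\tau>0$ with $\tau/w_0$ rational. For each $\zeta$, the function $(I_\zeta+\tau)/(1+\tau/w_0)$ is then the information of a pattern. It follows that the continuous convex functional

$$I\mapsto\int\frac{d\nu}{I+\tau}$$

is at least $c_*/(1+\tau/w_0)$ on $\mathcal C$. Fix $\tau$ so small that this number exceeds $c$.

Let $I_0$ minimize the functional on $\mathcal C$, and put $\psi_0=1/(I_0+\tau)$. Differentiating along segments gives $\int\psi_0^2(I-I_0)\,d\nu\le0$ for all $I\in\mathcal C$. Hence

$$\int(2\psi_0-\psi_0^2I)\,d\nu\ge\int(2\psi_0-\psi_0^2I_0)\,d\nu\ge\int\psi_0\,d\nu>c .$$

The elements of $\mathcal C$ are uniformly bounded. So (14) holds for any $\psi\in\Psi$ close enough to $\psi_0$ in $L^2(\nu)$.

*Step 2.* We show that every design sequence is nearly a pattern. For $h<1$ and any $x$, there is a pattern $\zeta$ with

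$$\int\psi^2I_x\,d\nu_h\le\int\psi^2I_\zeta\,d\nu+C\sqrt h, \tag{15}$$

where $C$ does not depend on $n$ or $x$. Together with (14) and $\int\psi\,d\nu_h\to\int\psi\,d\nu$, this proves the proposition.

The function $f=\kappa^{-1/2}|u|^r\psi H$ is smooth with compact support. Hence $K(s)=\frac1{2\pi}\int f(u)e^{ius}du$ satisfies $|K(s)|\le C(1+|s|)^{-3}$. By Poisson's formula,

$$K_h(s):=\sum_{k}K(s+k/h)=h\sum_jf(u_j)e^{iu_js}.$$

Cut the circle at a point $v$, and let $z_t\in[0,1/h)$ be the fractional part of $x_t-v$ divided by $h$. Let $\zeta$ be the pattern of length $n$ with one cluster and these offsets. Define vectors in $\mathbb R^n$ by

$$\mathbf a(s)=(K(z_t-s))_t,\qquad \mathbf b(s)=1_{[0,1/h)}(s)\,(K_h(z_t-s))_t .$$

Let $Q(a)=\int|a(\lambda)|^2g^{-1}d\bar\lambda$, so that $Q(a)\le\|a\|^2/\underline g$. We have $e^{iu_jz_t}=e_j(x_t)\overline{e_j(v)}$. The identities of Plancherel and Parseval therefore give

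$$\int Q(\mathbf a(s))\,ds=n\int\psi^2I_\zeta\,d\nu,\qquad \int Q(\mathbf b(s))\,ds=n\int\psi^2I_x\,d\nu_h .$$

Put $\delta_t=\min(z_t,1/h-z_t)$. The $t$th coordinate of $\mathbf a-\mathbf b$ has $L^2(\mathbb R)$ norm at most

$$2\sum_{k\ne0}\big\|K(z_t-\cdot)\,1_{[k/h,(k+1)/h)}\big\|_2\le C\sum_{k\ge0}(1+\delta_t+k/h)^{-5/2}\le C(1+\delta_t)^{-3/2}.$$

If $v$ is uniform, then $z_t$ is uniform on $[0,1/h)$ and $E(1+\delta_t)^{-3}\le Ch$. So for some $v$ we have $\int Q(\mathbf a-\mathbf b)\,ds\le Cnh$. The triangle inequality for $(\int Q\,ds)^{1/2}$, together with $I_\zeta\le1/\underline g$, gives (15). ∎

### PROOF OF THEOREM 1.

*Bounds on $c_*$.* Since $I_\zeta\le1/\underline g$, we have $c_*\ge\underline g$.

For the other bound, let $\chi$ be the $2\pi$-periodic indicator of $[0,2\pi/3)$. Fix $\lambda_0$ and a phase $\phi$. Take zero offsets and the nonempty clusters among

$$G_a=\{t\le\ell:\ \chi(\lambda_0t+\phi-2\pi a/3)=1\},\qquad a=0,1,2 .$$

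This design switches among three points with frequency $\lambda_0$, and its information does not depend on $u$.

The Fourier coefficients of $\chi$ of orders $\pm1$ have squared modulus $3/(4\pi^2)$. Let $\mathcal F_\ell(\lambda)=\ell^{-1}|\sum_{t\le\ell}e^{i\lambda t}|^2$ be the Fejér kernel. Bessel's inequality in the variable $\phi$ shows that the average of $p_\zeta$ over $\phi$ is at least

$$\frac9{4\pi^2}\big\{\mathcal F_\ell(\lambda+\lambda_0)+\mathcal F_\ell(\lambda-\lambda_0)\big\}.$$

So for any $M>0$, some phase gives $I_\zeta\ge\frac9{2\pi^2}(\mathcal F_\ell*w)(\lambda_0)$, where $w=\min(1/g,M)$. Fejér means converge almost everywhere. Taking the supremum over $\ell$, $\lambda_0$ and $M$ gives $c_*\le2\pi^2\underline g/9$.

*Upper bound on the risk.* Fix a rule $\omega$ and $h=h_0n^{-1/(2\beta+1)}$, and apply them in all periods. Let $\hat\theta_j$ be $H(u_j)$ times the average of the $\xi_j$.

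By Proposition 1(b), the conditional mean of $\hat\theta_j$ is $H(u_j)\theta_j$. Since $1-H(u)\le|u|^{\beta-r}$, the squared bias is at most $L^2h^{2(\beta-r)}$.

Given the errors and the pilot, the $(1+o(1))n/\Lambda$ periods are independent. By Proposition 1(a), $\Lambda^2E\|\Delta\|_\infty^2\to0$. Parts (b) and (c) then bound the variance term by

$$\frac{\kappa}{nh^{2r+1}}\Big(\int V_\omega\,d\nu_h+o(1)\Big)=\frac{\kappa}{nh^{2r+1}}\Big(\int V_\omega\,d\nu+o(1)\Big).$$

Optimizing over $h_0$ and $\omega$, and using Proposition 2, gives $\limsup n^\gamma R_n(F)\le\mathcal Pc_*^\gamma$.

*Lower bound on the risk.* If $c_*=0$ there is nothing to prove. Otherwise $\underline g>0$. By Proposition 4, for each $0<c<c_*$, condition (8) holds for every sequence of designs. Apply Proposition 3 and let $c\uparrow c_*$. ∎

### PROOF OF PROPOSITION 5.

(a) Let $h=h_0n^{-1/(2\beta+1)}$, $|u_j|\le1$ and $a_t=e_j(x_t)$. Then $|a_{t+1}-a_t|^2\le2|x_{t+1}-x_t|/h$, so

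$$\frac1n\int|1-e^{i\lambda}|^2|a(\lambda)|^2d\bar\lambda\le\frac2n\Big(1+\frac{\mathcal L_n}h\Big)\to0 .$$

The probability measures $n^{-1}|a(\lambda)|^2d\bar\lambda$ thus concentrate at zero, and $I_x(u_j)\to1/g(0)$ uniformly. The lower bound follows from Proposition 3, with $\psi$ close to the constant $g(0)$ in $L^2(\nu)$.

For the upper bound, take $x_t=(t-1)/n$ and $\hat\theta_j=H(u_j)\,n^{-1}\sum_tY_t\overline{e_j(x_t)}$. By the same concentration, the empirical coefficient has variance $(g(0)+o(1))/n$. Its mean differs from $\theta_j$ by $\sum_{k\ne0}\theta_{j+kn}$. By the Cauchy–Schwarz inequality, these differences have total squared size $O(h^{-2r}n^{-2\beta})=o(n^{-\gamma})$ in the norm of (2). Now use (6).

(b) Here $EI_x(u_j)=w_0$ for $j\ne0$. The lower bound follows from Proposition 3, with $\psi$ close to $1/w_0$. For the upper bound, use the construction in the proof of Theorem 1 with the pattern of length one. All its points are independent and uniform, and Proposition 2 gives the constant $1/w_0$. ∎

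### PROOF OF THEOREM 2.

Theorem 1 and Proposition 5 give $c_*\le\min\{g(0),1/w_0\}$.

(a) If $g(0)=\min g$, then $c_*=g(0)$ by (9). Otherwise, choose $\lambda_0$ with $g(\lambda_0)<g(0)$ and $\lambda_0/\pi$ irrational. Take one cluster with $z_t=\delta\cos(\lambda_0t)$.

Let $b_k$ be the Fourier coefficients of $\phi\mapsto e^{iu\delta\cos\phi}$. By Weyl's equidistribution theorem, as $\ell\to\infty$, the Fourier coefficients of $p_\zeta(u,\lambda)\,d\bar\lambda$ converge to those of the measure with mass $|b_k|^2$ at $k\lambda_0$. Uniformly in $|u|\le1$,

$$\sum_k|b_k|^2=1,\qquad |b_{\pm1}|^2=\frac{u^2\delta^2}4+O(\delta^4),\qquad \sum_{|k|\ge2}|b_k|^2=O(\delta^4).$$

Therefore

$$\lim_{\ell\to\infty}I_\zeta(u)=\frac1{g(0)}+\frac{u^2\delta^2}2\Big(\frac1{g(\lambda_0)}-\frac1{g(0)}\Big)+O(\delta^4).$$

Since $I_\zeta\ge1/\max g$, dominated convergence gives $c_*<g(0)$ when $\delta$ is small.

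(b) Let $\varphi(z)=\int\cos(uz)\,\nu(du)$. We claim that $c_*=1/w_0$ if and only if

$$w_k\,\varphi(z)\le0\qquad\text{for all }k\ge1\text{ and }z\in\mathbb R . \tag{16}$$

If (16) holds, then (11) gives $\int I_\zeta\,d\nu\le w_0$ for every pattern. Jensen's inequality then gives $c_*\ge1/w_0$.

Conversely, suppose $w_k\varphi(z)>0$. Take a long pattern whose clusters are singletons, except for $\{1,k+1\}$, which has offsets $0$ and $z$. Then $I_\zeta(u)=w_0+2\ell^{-1}w_k\cos(uz)$, and for large $\ell$

$$\int\frac{d\nu}{I_\zeta}=\frac1{w_0}-\frac{2w_k\varphi(z)}{\ell w_0^2}+O(\ell^{-2})<\frac1{w_0}.$$

This proves the claim.

Since $\varphi(0)=1$, condition (16) holds in exactly two cases. Either $w_k=0$ for all $k\ge1$, which means that the errors are uncorrelated, or $w_k\le0$ for all $k\ge1$ and $\varphi\ge0$. Now $\varphi\ge0$ if and only if $|u|^{2r}H(u)^2$ is positive definite.

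For $r\ge1$ this fails, because the function vanishes at zero. For $r=0$ and $\beta\ge2$ it also fails: $H^2$ is twice differentiable at $0$ but not at $1$, which is impossible for a characteristic function. For $r=0$ and $\beta<2$, Kuttner's theorem shows that it holds if and only if $\beta\le\beta_0$. ∎

### PROOF OF THEOREM 3.

We write $O^*(1/n)$ for terms bounded by $C\Lambda^C/n$; they are $o(n^{-\gamma})$. For a candidate $\alpha$ with bandwidth $h_\alpha$, put

$$A_\alpha=\sum_{j\ne0}(1-H_{\alpha j})^2|\theta_j|^2+\frac1{\Lambda nh_\alpha}.$$

At most $1/h_\alpha\le n^{1/2}$ indices $j\ne0$ have $H_{\alpha j}>0$. Since $b>1/2$, we have $(1-H_{\alpha j})^2\le2\pi|j|h_\alpha$. Hence $A_\alpha\le L^2/\Lambda+n^{-1/2}\le1$ for large $n$.

*Step 1: reduction to an average over rounds.* The candidates $\alpha_k$ are determined by the errors, the pilot, the periods $T_k$ and independent random numbers. They do not depend on the uniform points drawn in the working periods. Given all the former quantities, the working periods are therefore independent, and Proposition 1(b) applies to each.

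By convexity, the squared bias of an average is at most the average of the squared biases. So the conditional risk is at most the average, over the working periods $T$ with their candidates $\alpha$, of

$$\sum_{j\ne0}(1-H_{\alpha j})^2|\theta_j|^2+(1+\Lambda^{-1})\frac{W_{T\alpha}}B+\frac{2\Lambda^3\|\Delta\|_\infty^2}{Bh_\alpha}.$$

We have $B\sim n/\Lambda$. By Proposition 1(a), for large $n$ the last term is at most $1/(\Lambda nh_\alpha)+C\Lambda^4n^{-1/2}Z^2$. The second summand has expectation $O^*(1/n)$.

Given the errors, the pilot and the earlier rounds, $T_k$ is uniform in its round and independent of $\alpha_k$. So an average over the working periods of a round has the same expectation as the value at $T_k$. Thus

$$MISE_0\le(1+\Lambda^{-1})\,\mathcal R+O^*(1/n),\qquad \mathcal R=\frac1N\sum_kE\sum_\alpha P_k(\alpha)\Big(A_\alpha+\frac{W_{T_k\alpha}}B\Big). \tag{17}$$

*Step 2: the estimated biases.* For two candidates, let $a_j=(1-H_{\alpha j})^2-(1-H_{\alpha'j})^2$. Then

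$$X_{\alpha\alpha'}:=(\hat A_\alpha-\hat A_{\alpha'})-(A_\alpha-A_{\alpha'})=\sum_{j\ne0}a_j\operatorname{Re}\big(\tilde\theta^{(1)}_j\overline{\tilde\theta^{(2)}_j}-|\theta_j|^2\big).$$

Since $|a_j|\le1$,

$$\sum_{j\ne0}a_j^2|\theta_j|^2\le A_\alpha+A_{\alpha'},\qquad \sum_{j\ne0}a_j^2\le\frac1{h_\alpha}+\frac1{h_{\alpha'}}\le\Lambda n(A_\alpha+A_{\alpha'}).$$

Expand $X_{\alpha\alpha'}$ into two linear terms and one bilinear term in the errors $\tilde\theta_j^{(l)}-\theta_j$. Apply (12) once to each linear term, and twice to the bilinear term, using the conditional independence of the two samples. This gives

$$EX_{\alpha\alpha'}^2\le\frac C{n_0}\sum_{j\ne0}a_j^2|\theta_j|^2+\frac C{n_0^2}\sum_{j\ne0}a_j^2\le\frac{C\Lambda^3}n(A_\alpha+A_{\alpha'}).$$

Put $X=\Lambda\sum_{\alpha,\alpha'}X_{\alpha\alpha'}^2/(A_\alpha+A_{\alpha'})$. Then $EX=O^*(1/n)$, and for all pairs

$$|X_{\alpha\alpha'}|\le\frac{A_\alpha+A_{\alpha'}}\Lambda+X .$$

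Let $\hat\alpha$ minimize $\hat A_\alpha$. From $\hat A_\alpha-\hat A_{\hat\alpha}\ge0$ we obtain $A_{\hat\alpha}\le3A_\alpha+2X$ for every $\alpha$. Since $A_\alpha-A_{\hat\alpha}\le1$, the truncation in (10) cannot increase the distance to $A_\alpha-A_{\hat\alpha}$. Therefore

$$|d_\alpha+A_{\hat\alpha}-A_\alpha|\le\frac{4A_\alpha}\Lambda+2X\qquad\text{for every }\alpha. \tag{18}$$

*Step 3: exponential weights.* Consider the quantity $\log\sum_\alpha\exp\{-\Lambda^{-1}\sum_{k'\le k}l_{k'}(\alpha)\}$. Bound its increments using $e^{-s}\le1-s+s^2/2$ for $s\ge0$ and $\log(1+s)\le s$. For any candidate $\alpha_0$, this gives the standard inequality

$$\sum_k\sum_\alpha P_k(\alpha)l_k(\alpha)\le\sum_kl_k(\alpha_0)+\Lambda\log(C\Lambda^3)+\frac1{2\Lambda}\sum_k\sum_\alpha P_k(\alpha)l_k(\alpha)^2 .$$

Since $0\le d_\alpha\le1$, we have $l_k(\alpha)^2/2\le l_k(\alpha)+(W_{T_k\alpha}/B)^2$. By (5), $W_{T\alpha}\le n^{1/2}\Lambda^2\max_{t\in T}\eta_t^2$. The bound $E\eta_t^4\le C$ then yields $E\max_\alpha(W_{T_k\alpha}/B)^2=O^*(1/n)$. Dividing by $N\sim n/\Lambda^2$, we get

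$$(1-\Lambda^{-1})\,\frac1N\sum_kE\sum_\alpha P_k(\alpha)l_k(\alpha)\le\frac1N\sum_kEl_k(\alpha_0)+O^*(1/n).$$

Add $(1-\Lambda^{-1})EA_{\hat\alpha}$ to the left side and the larger quantity $EA_{\hat\alpha}$ to the right side. Applying (18) on both sides gives

$$\mathcal R\le(1+o(1))\Big\{A_{\alpha_0}+\frac1{NB}\sum_kEW_{T_k\alpha_0}\Big\}+O^*(1/n). \tag{19}$$

*Step 4: choice of $\alpha_0$.* Fix a rational rule $\omega$, a rational $b\ge\beta$ and $h_0>0$. Since $\beta>1/2$, for large $n$ there is a candidate $\alpha_0=(\omega,b,h)$ with $h\sim h_0n^{-1/(2\beta+1)}$.

Because $b\ge\beta$, we have $A_{\alpha_0}\le L^2h^{2\beta}+1/(\Lambda nh)$. Proposition 1(c) bounds the second term in the braces of (19). With (17), this gives

$$\limsup_{n\to\infty}\,n^\gamma\sup_{\mathcal W(\beta,L)}MISE_0\le L^2h_0^{2\beta}+\frac1{2\pi h_0}\int(1-|u|^b)_+^2\,V_\omega(u)\,du .$$

Let $b\downarrow\beta$, and minimize over $h_0$ and $\omega$. By (6) and Proposition 2, the resulting bound is at most $\mathcal Pc_*^\gamma$. ∎
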